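# Sharp Lower Bounds on the Smoothing Error of Iteratively Re-weighted Least Squares for Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively re-weighted least squares (IRLS) with a fixed smoothing parameter $\varepsilon$ is a descent method for a smooth penalty. We determine how accurately the global minimizers of this penalty can recover $s$-sparse vectors in $\mathbb R^M$ from $N<M$ linear measurements. We allow every continuous, positive, non-increasing weight function that is finite at the origin, and hence every Gaussian scale mixture (GSM) prior with bounded weights.

For every matrix, we bound the worst-case error from below, coordinate by coordinate, in terms of leverage scores. We then prove a dichotomy. If the penalty violates a simple tail condition, the worst-case noiseless error is infinite for every matrix. Otherwise its infimum over all matrices is $(1+o(1))\,\varepsilon\sqrt s\,\beta(M/N)$, provided that $s\ln(eM/s)=o(N)$ and $M/N$ stays away from 1. The function $\beta$ comes from a scalar denoising problem, and Gaussian matrices are asymptotically optimal.

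For the smoothed $\ell_\nu$ 'norm', $0<\nu\le1$, this error has order $\varepsilon\sqrt s\,(M/N)^{1/(2-\nu)}$, which disproves a dimension-free stability bound stated by Babadi, Ba, Purdon and Brown. Under their restricted isometry hypothesis alone, we show that the sharp order is $\varepsilon\sqrt s\,(M/s)^{1/(2-\nu)}$, whereas the standard argument gives the exponent $1/\nu$. For large $M/N$, a worst-case lower bound of order $\varepsilon\sqrt s\,(M/N)^{1/(2-\nu)}$ also holds for all limit points of IRLS($\nu,\varepsilon$), from any initial point.

## I. Introduction

IRLS reconstructs a sparse signal by solving a sequence of weighted least-squares problems [2], [3], [4], [5]. A smoothing parameter $\varepsilon>0$ keeps the weights finite. Building on [6], Babadi, Ba, Purdon and Brown [1] interpreted the algorithm IRLS($\nu,\varepsilon$) as Expectation-Maximization (EM) under a GSM model. Given $b=Ax+n$ with $A\in\mathbb R^{N\times M}$ and $\|n\|_2\le\eta$, the associated program is

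$$\min_{z\in\mathcal C}\ \sum_{i=1}^M(\varepsilon^2+z_i^2)^{\nu/2},\qquad \mathcal C:=\{z:\|b-Az\|_2\le\eta\}.\tag{1}$$

Theorem 4 of [1] states that, under a restricted isometry property (RIP), a global minimizer $\bar x$ lies within $O(\eta+\varepsilon\sqrt s)$ of an $s$-sparse $x$. Smoothing would then have a cost independent of the ambient dimension.

The other estimates known to us depend on the dimension. The standard one, used by Daubechies et al. [4] and in Eq. (44) of [1], starts from the fact that smoothing changes the objective by at most $M\varepsilon^\nu$. Combined with the RIP analysis of [7], [8], it gives $O(\eta+\varepsilon\sqrt s\,(M/s)^{1/\nu})$. Upper bounds for penalized smoothed $\ell_\nu$ programs and for smoothed $\ell_0$ programs appear in [9] and [10].

The closest work on lower bounds that we know is that of Matt and Stöger [11], on the convex approximations of the $\ell_1$ norm induced by diagonal linear networks. For a fixed linear system, they determine the order of the error as the smoothing vanishes. Their bounds involve null space constants and are shown to be tight by examples. These works do not determine the error of the best matrix of a given size.

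In this paper, we determine that error for convex and non-convex penalties alike. Put $K:=M/N$, and suppose that $K$ stays away from 1 and $s\ln(eM/s)=o(N)$. Under a tail condition that we show to be necessary, the minimax noiseless error is $(1+o(1))\,\varepsilon\sqrt s\,\beta(K)$. The main examples follow, with asymptotics as $K\to\infty$ and an explicit constant $c_\nu$.

| Penalty | Weight at magnitude $\varepsilon t$ | $\beta(K)$ |
|---|---|---|
| Smoothed $\ell_1$; Huber | $(1+t^2)^{-1/2}$; $\min(1,1/t)$ | $=\sqrt{K(K-1)}$ |
| Smoothed $\ell_\nu$, $0<\nu<1$ | $(1+t^2)^{\nu/2-1}$ | $\sim c_\nu K^{1/(2-\nu)}$ |
| Student $t$ | $(1+t^2)^{-1}$ | $\sim\sqrt{K\ln K}$ |
| Smoothed $\ell_0$ | $e^{-t^2/2}$ | $\sim\sqrt{2K}$ |

Reductions to scalar denoising are familiar for Gaussian matrices [12]. Our lower bound applies to every matrix and rests on a non-asymptotic inequality. Its proof selects the signs of the signal by an extremal principle. This device comes from Bang's solution of the plank problem [13] and Nazarov's use of it for the coefficient problem [14].

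Section II introduces the penalties and the scalar problem. Section III proves the coordinatewise lower bound, and Section IV determines the minimax error. Section V gives the sharp form of Theorem 4 of [1]. Section VI treats the iterates themselves, and Section VII concludes.

## II. Smooth penalties and scalar shrinkage

### A. Admissible penalties

**Definition 1**—Let $w:[0,\infty)\to(0,1]$ be continuous and non-increasing, with $w(0)=1$. We call $\rho(t):=\int_0^{|t|}u\,w(u)\,du$ an *admissible penalty*. The corresponding program is

$$\min_{z\in\mathcal C}\ f(z):=\sum_{i=1}^M\rho(z_i/\varepsilon),\tag{2}$$

and the corresponding IRLS iteration is

$$x^{(\ell+1)}:=\arg\min_{z\in\mathcal C}\ \sum_{i=1}^M w\big(|x_i^{(\ell)}|/\varepsilon\big)\,z_i^2 .\tag{3}$$

For a GSM density proportional to $\exp(-\kappa(t^2)/2)$, the function $\kappa'$ is positive and non-increasing [6]. If $\kappa'(0)<\infty$, then $w(t)=\kappa'(t^2)/\kappa'(0)$ fits Definition 1. Program (1) and IRLS($\nu,\varepsilon$) correspond to

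$$\rho_\nu(t):=\big((1+t^2)^{\nu/2}-1\big)/\nu .$$

An admissible penalty is strictly increasing in $|t|$. Monotonicity of $w$ gives three further properties:

- **(P1)** $\rho(t)\le t^2/2$ for all $t$, and $\rho(t)\ge w(\tau)t^2/2$ for $|t|\le\tau$.
- **(P2)** $\rho(ct)\le c^2\rho(t)$ for $c\ge1$.
- **(P3)** $\rho(t)-t^2/2$ is concave on $\mathbb R$, since its derivative $-t(1-w(|t|))$ is non-increasing.

Throughout, $N<M$ and $\|n\|_2\le\eta$, with $\eta=0$ allowed. Program (2) always has a global minimizer (Appendix A), and $\bar x$ denotes any such minimizer. The worst-case noiseless error is

$$E_s(A):=\sup\big\{\|\bar x-x\|_2:\ x\text{ is }s\text{-sparse},\ \bar x\text{ solves (2) with }\eta=0\big\}.$$

Dividing $x$, $n$ and $\eta$ by $\varepsilon$ reduces each of our statements to $\varepsilon=1$. We use this normalization in all proofs.

We write $\|A\|$ for the spectral norm. The RIP constant $\delta_m$ is the least $\delta$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $m$-sparse $z$.

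### B. The maximal shrinkage

For $\lambda>0$ and $a\ge0$, let $S_\lambda(a)$ be the set of minimizers over $u\in\mathbb R$ of

$$\psi_{\lambda,a}(u):=\rho(a-u)+\frac{u^2}{2\lambda}.$$

This is a non-empty compact subset of $[0,a]$. Its elements are the amounts by which a maximum a posteriori denoiser shrinks the observation $a$ when it assumes Gaussian noise of variance $\lambda$.

**Definition 2**—For $\lambda>0$ and $K>1$, set

$$\Delta(\lambda):=\sup_{a\ge0}\max S_\lambda(a),\qquad \beta(K):=\sqrt{\frac K{K-1}}\ \Delta(K-1).$$

We have $\Delta(\lambda)\in(0,\infty]$, since $0\notin S_\lambda(a)$ for $a>0$. The next two propositions are proved in Appendix B.

**Proposition 3 (Regularity of $\Delta$)**—Let $\rho$ be admissible.

(i) If $0<\lambda\le\lambda'$, then $\sqrt{\lambda'/\lambda}\,\Delta(\lambda)\le\Delta(\lambda')\le(\lambda'/\lambda)\Delta(\lambda)$. Consequently $\beta$ is non-decreasing, and $\beta(K')\ge\frac{K'-1}{K-1}\beta(K)$ for $1<K'\le K$.

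(ii) If $0\le t<\Delta(\lambda)$, then $\min S_\lambda(a)>t$ for some $a>0$.

**Proposition 4 (Examples)**—Let $\rho$ be admissible. If $\rho$ is convex, then $\Delta(\lambda)=\lambda\sup_t\rho'(t)$. In particular, $\Delta(\lambda)=\lambda$ for $\rho_1$, for the Huber penalty, and for the weight $1/(1+t)$ in Eq. (19) of [1]. As $\lambda\to\infty$:

(i) For $\rho=\rho_\nu$ with $0<\nu<1$,
$$\Delta(\lambda)\sim c_\nu\lambda^{1/(2-\nu)},\qquad c_\nu:=\frac{2-\nu}{2(1-\nu)}\Big(\frac{2(1-\nu)}{\nu}\Big)^{1/(2-\nu)}.$$

(ii) For $\rho(t)=\frac12\ln(1+t^2)$, we have $\Delta(\lambda)\sim\sqrt{\lambda\ln\lambda}$.

(iii) For bounded $\rho$, we have $\Delta(\lambda)\sim\sqrt{2\rho(\infty)\lambda}$.

The constant $c_\nu$ is the known threshold of scalar $\ell_\nu$ thresholding [15].

## III. A lower bound for every measurement matrix

### A. The leverage bound

Let $P$ be the orthogonal projection onto the row space of $A$. The *leverage scores* $p_i:=P_{ii}$ satisfy $\sum_ip_i\le N$.

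**Theorem 5 (Coordinatewise lower bound)**—Let $\rho$ be admissible. Fix any $A$, $n$, $\eta$ and index set $T$. For $i\in T$, let $\lambda_i>0$ and $t_i$ satisfy

$$p_i\le\frac1{1+\lambda_i},\qquad 0\le t_i<\Delta(\lambda_i).$$

Then there is an $x$ supported on $T$ such that every global minimizer of (2) satisfies

$$|\bar x_i-x_i|>\varepsilon t_i\quad\text{for all }i\in T.$$

*Proof:* By Proposition 3(ii), choose $a_i$ such that $u_i:=\min S_{\lambda_i}(a_i)>t_i$. Write $\psi_i:=\psi_{\lambda_i,a_i}$. Then

$$\psi_i(u)>\psi_i(u_i)\quad\text{for all real }u<u_i.\tag{4}$$

For $\sigma\in\{\pm1\}^T$, let $x^\sigma$ have entries $\sigma_ia_i$ on $T$ and zeros elsewhere. The feasible set for this signal is $x^\sigma+\mathcal H$, where $\mathcal H:=\{h:\|n-Ah\|_2\le\eta\}$ does not depend on $\sigma$. Choose $\sigma$ to minimize

$$V(\sigma):=\min_{h\in\mathcal H}f(x^\sigma+h),$$

and set $x:=x^\sigma$. Let $x+h$ be any global minimizer, and suppose that $|h_i|<u_i$ for some $i\in T$.

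The vector $k:=(I-P)e_i/(1-p_i)$ satisfies

$$Ak=0,\qquad k_i=1,\qquad \sum_{j\ne i}k_j^2=\frac{p_i}{1-p_i}\le\frac1{\lambda_i}.$$

For $y\in\mathbb R$, the vector $h(y):=h+(y-h_i)k$ lies in $\mathcal H$ and has $i$th entry $y$. By (P3) and the bound on $k$, the function

$$G(y):=\sum_{j\ne i}\rho\big(x_j+h_j(y)\big)-\frac{y^2}{2\lambda_i}$$

is concave. Since $h_i\in(-u_i,u_i)$, there is a sign $\sigma_i'$ with $G(-\sigma_i'u_i)\le G(h_i)$. Put $\sigma_j':=\sigma_j$ for $j\ne i$. By (4),

$$\begin{aligned}V(\sigma')&\le f\big(x^{\sigma'}+h(-\sigma_i'u_i)\big)=\psi_i(u_i)+G(-\sigma_i'u_i)\\&<\psi_i(-\sigma_ih_i)+G(h_i)=f(x+h)=V(\sigma).\end{aligned}$$

This contradicts the choice of $\sigma$. Hence $|h_i|\ge u_i>t_i$ for all $i\in T$. ∎

**Corollary 6**—Let $\rho$ be admissible and $1\le s\le M-N$. For any $A$, $n$, $\eta$ and any

$$0\le t<\Delta\Big(\frac{M-s+1}{N}-1\Big),$$

there is an $s$-sparse $x$ for which every global minimizer satisfies $\|\bar x-x\|_2>\varepsilon\sqrt s\,t$.

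*Proof:* The $s$ smallest leverage scores are all at most $N/(M-s+1)$. Apply Theorem 5 to their indices. ∎

### B. Discussion

Proposition 3(i) gives $\Delta(\lambda)\ge\Delta(1)\sqrt\lambda$ for $\lambda\ge1$. Thus no admissible penalty has error $O(\eta+\varepsilon\sqrt s)$ as $M/N\to\infty$, whichever matrices are used.

For fixed $s$, normalized Gaussian matrices with $N$ of order $\ln M$ satisfy the hypothesis of Theorem 4 of [1] with high probability. Taking $\eta\le\varepsilon$ and $M\to\infty$, we see that this theorem is false for every $\nu\in(0,1]$. Its cone inequality, Eq. (32) of [1], omits the amount $(M-s)\varepsilon^\nu$ that the objective (1) assigns to the zero entries of $x$.

The proof of Theorem 5 moves only along $\ker A$. It therefore applies equally to the Lagrangian program $\min_z f(z)+\phi(b-Az)$, for any data term $\phi$ for which minimizers exist.

## IV. The minimax error

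### A. A dichotomy

We say that $\rho$ satisfies the *tail condition* if there is a $\Gamma\ge1$ such that

$$\frac{\rho(t)}t\le\Gamma\,\frac{\rho(u)}u\qquad\text{whenever }t\ge u\ge1.\tag{5}$$

This holds if $\rho$ is comparable on $[1,\infty)$ to $t^\nu$ with $0<\nu\le1$, to $\ln(1+t)$, or to a constant. It thus covers all the penalties in the table.

Under (5), $\Delta$ is finite. Indeed, each $u\in S_\lambda(a)$ equals $\lambda\rho'(a-u)$, and $\rho'(t)\le\min\{t,2\rho(t)/t\}$ for $t>0$.

**Theorem 7 (Minimax error)**—Let $\rho$ be admissible.

(i) If (5) fails, then $E_1(A)=\infty$ for every $A$.

Suppose instead that (5) holds, and let $K_0>1$ and $0<\theta<1$. There are $c,\delta>0$, depending only on $\rho$, $K_0$ and $\theta$, such that the following hold whenever $K=M/N\ge K_0$.

(ii) If $s\le cM$, then every $A$ satisfies $E_s(A)\ge(1-\theta)\,\varepsilon\sqrt s\,\beta(K)$.

(iii) If $AA^\top=KI$ and $\delta_{2s}\le\delta$, then for every $s$-sparse $x$ and all $\|n\|_2\le\eta$, every global minimizer satisfies
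$$\|\bar x-x\|_2\le(1+\theta)\,\varepsilon\sqrt s\,\beta(K)+\eta/\delta .$$

For (ii) we use the paving theorem of Marcus, Spielman and Srivastava [16]. It states that for each $\gamma>0$ there is an integer $L(\gamma)$ with the following property. The indices of any symmetric matrix $B$ with zero diagonal can be partitioned into $L(\gamma)$ sets $S$, each satisfying $\|B_{SS}\|\le\gamma\|B\|$.

For (iii) we need to know that $A$ is nearly isometric on the error once its small entries off the support are removed.

**Lemma 8**—Let $\rho$ be admissible and satisfy (5), and let $\varepsilon=1$. Let $x$ be supported on $T$ with $|T|=s$, and suppose that $f(x+h)\le f(x)$. Put $r:=\|h\|_2/\sqrt s$, and let $0<\tau\le\min(1,r)$. Obtain $y$ from $h$ by setting to zero the entries outside $T$ of magnitude at most $\tau$. Then

$$\big|\|Ay\|_2^2-\|y\|_2^2\big|\le121\,(\Gamma/\tau)^4\,\delta_{2s}\,\|h\|_2^2 .$$

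*Proof:* Put $H:=\Gamma/\tau$. First,

$$\rho(t)/t\le H\rho(u)/u\qquad(t\ge u\ge\tau).\tag{6}$$

For $u\ge1$ this follows from (5). For $u<1$, put $t':=\min(t,1)$. Then (5) and (P2) give $\rho(t)/t\le\Gamma\rho(t')/t'\le\Gamma(t'/u)\,\rho(u)/u$, and $t'/u\le1/\tau$.

Second,

$$\rho(a+d)-\rho(a)\le4H\rho(d)\qquad(a\ge0,\ d\ge\tau).\tag{7}$$

If $a\le d$, then $\rho(a+d)\le\rho(2d)\le4\rho(d)$. If $a>d$, then (P2) and (6) bound the left side by $3d\rho(a)/a\le3H\rho(d)$.

For $i\in T$, apply (7) with $a=|x_i+h_i|$ and $d=\max(|h_i|,r)$. With (P2), this gives $\rho(x_i)-\rho(x_i+h_i)\le4H\rho(r)(1+h_i^2/r^2)$. Since $f(x+h)\le f(x)$, summing over $T$ yields

$$\sum_{i\notin T}\rho(h_i)\le8Hs\rho(r).$$

By (6), an entry with $\tau<|h_i|\le r$ satisfies $|h_i|\le Hr\rho(h_i)/\rho(r)$. Such entries outside $T$ contribute at most $8H^2sr$ to $\|y\|_1$. The entries with $|h_i|>r$ contribute at most $\|h\|_2^2/r=sr$, and those in $T$ contribute at most $sr$. Hence $\|y\|_1\le10H^2\sqrt s\,\|h\|_2$.

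Split $y$ into blocks $y^1,y^2,\dots$ of $s$ entries, in decreasing order of magnitude. As in [8],

$$\sum_j\|y^j\|_2\le\|y\|_2+\|y\|_1/\sqrt s\le11H^2\|h\|_2.$$

The lemma follows by summing $|\langle(A^\top A-I)y^j,y^l\rangle|\le\delta_{2s}\|y^j\|_2\|y^l\|_2$ over $j$ and $l$. ∎

*Proof of Theorem 7:* **(i)** Suppose that $E:=E_1(A)<\infty$. Choose $k\in\ker A$ and $i$ with $k_i=\|k\|_\infty=1$. For $a\ge0$ and $d\ge1$, consider $x=(a+d+E)e_i$. A minimizer has $\bar x_i\ge a+d$, and $x-(d+E)k$ is feasible. Therefore

$$\rho(a+d)\le\rho(a)+(M-1)\rho(d+E)\le\rho(a)+M(1+E)^2\rho(d).$$

Take $a=0,d,2d,\dots$ in turn. For $t\ge d$, we obtain $\rho(t)\le\lceil t/d\rceil M(1+E)^2\rho(d)$. Thus (5) holds with $\Gamma=2M(1+E)^2$.

**(ii)** If some $p_i=0$, then column $i$ vanishes and $E_s(A)=\infty$. So assume that all $p_i>0$. Let $0<\gamma<\min(1,K_0-1)$ and put $K':=K/(1+\gamma)>1$.

By Markov's inequality, at least $\gamma M/2$ indices have $p_i\le1/K'$. Apply the paving theorem to $P-\operatorname{diag}(p_i)$, whose norm is at most 1. If $s\le\gamma M/(2L(\gamma))$, one part of the partition contains a set $T$ of $s$ such indices. Then

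$$I-P_{TT}\preceq D:=\operatorname{diag}(1-p_i+\gamma)_{i\in T}.$$

Let $h\in\ker A$ and put $v:=D^{-1}h_T$, extended by zero outside $T$. We have

$$v^\top Dv=\langle v,h\rangle=\langle(I-P)v,h\rangle\le(v^\top Dv)^{1/2}\|h\|_2 .$$

Hence $\|h\|_2^2\ge\sum_{i\in T}h_i^2/(1-p_i+\gamma)$.

Apply this to the errors supplied by Theorem 5 with $\eta=0$ and $\lambda_i=1/p_i-1$, and let $t_i\uparrow\Delta(\lambda_i)$. Since $\Delta(\lambda_i)^2=(1-p_i)\beta(1/p_i)^2$, Proposition 3(i) gives

$$E_s(A)^2\ge\sum_{i\in T}\frac{1-p_i}{1-p_i+\gamma}\,\beta(1/p_i)^2\ge\frac{1-1/K'}{1-1/K'+\gamma}\Big(\frac{K'-1}{K-1}\Big)^2s\,\beta(K)^2 .$$

The coefficient of $s\beta(K)^2$ tends to 1 as $\gamma\to0$, uniformly in $K\ge K_0$. Fix $\gamma$ small enough and take $c=\gamma/(2L(\gamma))$.

**(iii)** Suppose that no $\delta$ works, and take a counterexample for each $\delta$ in a sequence tending to zero. All asymptotic notation refers to this sequence, along which the dimensions and $K\ge K_0$ may vary. Write $h:=\bar x-x$, $R:=\|h\|_2$ and $\lambda:=K-1$. Then

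$$R>(1+\theta)\sqrt s\,\beta(K),\qquad \|Ah\|_2\le2\eta\le2\delta R.\tag{8}$$

Let $T$ be a set of $s$ indices containing the support of $x$. Since $R/\sqrt s\ge\beta(K_0)>0$, Lemma 8 eventually applies with $\tau=\delta^{1/5}$. It gives a decomposition $h=y+q$ with disjoint supports, where

$$q_T=0,\qquad\|q\|_\infty\le\tau,\qquad\|Ay\|_2^2=\|y\|_2^2+o(R^2).$$

Set $Y:=\|y\|_2^2$ and $Q:=\lambda\|q\|_2^2$, so that $R^2=Y+Q/\lambda$.

*Step 1: a bound on $Y$.* Let $v:=A^\top Ay-y$. Since $AA^\top=KI$ and $|K-2|/\lambda$ is bounded,

$$\|v\|_2^2=(K-2)\|Ay\|_2^2+Y=\lambda\big(Y+o(R^2)\big).$$

By disjointness of the supports and (8),

$$-\langle v,q\rangle=\|Ay\|_2^2-\langle Ay,Ah\rangle=Y+o(R^2).$$

The left side is at most $\frac12(\|v\|_2^2/\lambda+Q)$. Therefore

$$\|h_T\|_2^2\le Y\le Q+o(R^2).\tag{9}$$

*Step 2: a feasible competitor.* Put $\gamma:=\theta/2$ and $\lambda':=(1+\gamma)\lambda$. For $i\in T$, let $u_i$ minimize $\rho(x_i-u)+u^2/(2\lambda')$ over $u\in\mathbb R$. By evenness of $\rho$, Proposition 3(i) and (8),

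$$\|u\|_2\le(1+\gamma)\sqrt s\,\Delta(\lambda)\le R.\tag{10}$$

Here $P=A^\top A/K$, so $\|P_{TT}\|\le(1+\delta)/K<1$ eventually. Extend $(I-P_{TT})^{-1}u$ by zero and apply $I-P$. The resulting vector $k$ satisfies $Ak=0$, $k_T=u$ and $\|k\|_2^2=u^\top(I-P_{TT})^{-1}u$. Hence

$$\|k_{T^c}\|_2^2\le\frac{1+\delta}{\lambda-\delta}\,\|u\|_2^2=\frac{\|u\|_2^2+o(R^2)}{\lambda}.$$

The point $x-k$ is feasible, so $f(\bar x)\le f(x-k)$. By (P1),

$$\sum_{i\in T}\rho(x_i+h_i)+\frac{w(\tau)Q}{2\lambda}\le\sum_{i\in T}\rho(x_i-u_i)+\frac{\|u\|_2^2+o(R^2)}{2\lambda}.\tag{11}$$

*Step 3: a bound on $Q$.* The choice of the $u_i$ gives

$$\sum_{i\in T}\rho(x_i-u_i)+\frac{\|u\|_2^2}{2\lambda'}\le\sum_{i\in T}\rho(x_i+h_i)+\frac{\|h_T\|_2^2}{2\lambda'}.$$

Add this to (11) and multiply by $2\lambda$:

$$w(\tau)Q\le\frac{\|h_T\|_2^2+\gamma\|u\|_2^2}{1+\gamma}+o(R^2).$$

Since $w(\tau)\to1$, this shows that $Q=O(R^2)$, and so the left side equals $Q+o(R^2)$. Substituting (9) and rearranging gives $Q\le\|u\|_2^2+o(R^2)$. By (9) and (10),

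$$R^2\le(1+1/\lambda)\|u\|_2^2+o(R^2)\le(1+\theta/2)^2s\,\beta(K)^2+o(R^2).$$

This contradicts (8). ∎

### B. Optimality of Gaussian matrices

**Corollary 9**—Fix an admissible $\rho$ satisfying (5), and fix $K_0>1$. If $M/N\ge K_0$ and $s\ln(eM/s)/N\to0$, then

$$\inf_{A\in\mathbb R^{N\times M}}E_s(A)=(1+o(1))\,\varepsilon\sqrt s\,\beta(M/N).$$

For $A$ with i.i.d. centered Gaussian entries, $E_s(A)/\big(\varepsilon\sqrt s\,\beta(M/N)\big)\to1$ in probability.

*Proof:* We have $s/M\to0$, so Theorem 7(ii) gives the lower bounds. For the upper bounds, let $A$ consist of $N$ rows of a uniformly random orthogonal matrix, multiplied by $\sqrt K$. Then $AA^\top=KI$. For each fixed $\delta>0$, this matrix has $\delta_{2s}\le\delta$ with probability at least $1-2e^{-c(\delta)N}$ once $N\ge C(\delta)s\ln(eM/s)$. This follows from the concentration inequality of [17] and Theorem 5.2 of [18].

Now apply Theorem 7(iii) with $\eta=0$. Finally, $E_s(A)$ depends only on $\ker A$, which has the same distribution for Gaussian matrices. ∎

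## V. Stability under the restricted isometry property alone

### A. The corrected stability bound

We return to Program (1) and to the exact hypothesis of Theorem 4 of [1].

**Theorem 10**—Let $0<\nu\le1$, and suppose that for some positive integer $m$,

$$\delta_m+(m/s)^{2/\nu-1}\delta_{m+s}<(m/s)^{2/\nu-1}-1.\tag{12}$$

Then for every $s$-sparse $x$, every global minimizer of (1) satisfies

$$\|\bar x-x\|_2\le C_1\eta+C_2\,\varepsilon\sqrt s\,\|A\|^{2/(2-\nu)},\tag{13}$$

where $C_1$ and $C_2$ depend only on $\nu$, $s/m$, $\delta_m$ and $\delta_{m+s}$. Moreover, $\|A\|^2\le(1+\delta_m)\lceil M/m\rceil$.

*Proof:* We apply the block argument of [7], [8] to the large entries of the error only. Condition (12) allows us to fix $\tau>1$ so large that

$$\alpha:=(1-\tau^{-\nu})^{-1/\nu}\sqrt{\frac{1+\delta_m}{1-\delta_{m+s}}}\,\Big(\frac sm\Big)^{1/\nu-1/2}<1 .$$

Let $T$ be a set of $s$ indices containing the support of $x$. Write $h:=\bar x-x=h_T+g+q$, where $g$ contains the entries outside $T$ of magnitude greater than $\tau$. Split $g$ into blocks $g^1,g^2,\dots$ of $m$ entries, in decreasing order of magnitude. Put $r:=\|h_T+g^1\|_2/\sqrt s$.

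Let $\varphi:=\nu\rho_\nu$. Since $\sqrt{1+t^2}$ is 1-Lipschitz and $t^\nu$ is subadditive, $|\varphi(a+d)-\varphi(a)|\le|d|^\nu$. Optimality of $\bar x$ therefore gives

$$\sum_{i\notin T}\varphi(h_i)\le\|h_T\|_\nu^\nu\le s\,r^\nu .$$

For $|t|>\tau$ we have $\varphi(t)\ge(1-\tau^{-\nu})|t|^\nu$. For $|t|\le\tau$, (P2) gives $t^2\le c_\tau^2\varphi(t)$, where $c_\tau^2:=\tau^2/\varphi(\tau)$. Hence

$$\|g\|_\nu^\nu\le\frac{s\,r^\nu}{1-\tau^{-\nu}},\qquad\|q\|_2\le c_\tau\sqrt s\,r^{\nu/2}.$$

The ordering of the blocks gives $\|g^{j+1}\|_2\le m^{1/2-1/\nu}\|g^j\|_\nu$. Also $\sum_j\|g^j\|_\nu\le\|g\|_\nu$, because $\nu\le1$. Thus

$$\sum_{j\ge2}\|g^j\|_2\le\alpha\sqrt{\frac{1-\delta_{m+s}}{1+\delta_m}}\,\sqrt s\,r .$$

Apply the RIP to $A(h_T+g^1)=Ah-Aq-\sum_{j\ge2}Ag^j$, and bound $Aq$ by the spectral norm. We obtain

$$(1-\alpha)\sqrt{1-\delta_{m+s}}\ r\le\frac{2\eta}{\sqrt s}+c_\tau\|A\|\,r^{\nu/2}.$$

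One of the two terms on the right is at least half of the left side. So $r\le C(\eta/\sqrt s+\|A\|^{2/(2-\nu)})$, with $C$ depending only on the stated parameters. Since

$$\|h\|_2\le\sqrt s\,\big(2r+c_\tau(1+r)\big)\qquad\text{and}\qquad\|A\|^2\ge1-\delta_{m+s}>0,$$

the bound (13) follows.

For the last assertion, split the columns of $A$ into $\lceil M/m\rceil$ groups $A_j$ of size at most $m$, and use $AA^\top=\sum_jA_jA_j^\top$. ∎

### B. Sharpness

Theorem 10 bounds the smoothing error by a multiple of $\varepsilon\sqrt s\,(M/s)^{1/(2-\nu)}$. By Proposition 4, the next example attains this order, although it has $M-1$ measurements. Matrices with a one-dimensional kernel were used as extremal examples for the RIP by Davies and Gribonval [19].

**Proposition 11**—Let $0<\delta<1$, put $L:=3\sqrt{2(1+m/s)}/\delta$, and suppose that $M\ge(L^2+1)s$. There is an $(M-1)\times M$ matrix with $\delta_{m+s}\le\delta$ such that, for every admissible penalty,

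$$E_s(A)\ge\varepsilon\sqrt s\ \Delta\Big(\frac{M-s}{L^2s}\Big).$$

*Proof:* Let $T=\{1,\dots,s\}$, and define

$$k:=\mathbf 1_T+\frac{Ls}{M-s}\mathbf 1_{T^c},\qquad v:=\frac1{Ls}\mathbf 1_{T^c},\qquad A_0:=I-kv^\top .$$

Since $v^\top k=1$, the kernel of $A_0$ is spanned by $k$. We have $\|k\|_2^2\le2s$, so every $(m+s)$-sparse $z$ satisfies

$$\|A_0z-z\|_2\le\frac{\sqrt{2s}\sqrt{m+s}}{Ls}\,\|z\|_2=\frac\delta3\,\|z\|_2 .$$

Expressing $A_0z$ in an orthonormal basis of the range of $A_0$ gives an $(M-1)\times M$ matrix $A$ with the same kernel and with $\delta_{m+s}\le\delta$.

Put $\lambda:=s/\|k_{T^c}\|_2^2=(M-s)/(L^2s)$. For $x=a\mathbf 1_T$ and $\eta=0$, the feasible points are $x-uk$ with $u\in\mathbb R$, and

$$f(x-uk)=s\,\psi_{\lambda,a}(u)+\sum_{j\notin T}\big(\rho(uk_j)-u^2k_j^2/2\big).$$

By (P3), the last sum is even and concave in $u$, hence non-increasing in $|u|$. Every minimizing $u$ therefore has $|u|\ge\min S_\lambda(a)$. The error is at least $\sqrt s\,|u|$, and Proposition 3(ii) completes the proof. ∎

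## VI. A lower bound for the IRLS iterates

For $\nu=1$, IRLS converges to the unique minimizer of (1) [1, Section IV], so the preceding results describe its output. For $\nu<1$, one might hope that a well-initialized run stays closer to the signal than the global minimizer does. In the worst case, this gains at most a constant factor over the minimax error.

**Theorem 12 (Erasure of a sparse signal)**—Let $0<\nu\le1$, $1\le s\le M$ and $K=M/N$. For every $A$, there is a $\sigma\in\{0,\pm1\}^M$, with support $T$ of size $s$, that has the following property. Let $x=a\sigma$ with $a>0$, and run IRLS($\nu,\varepsilon$) from any $x^{(0)}$, with any $\|n\|_2\le\eta$. Then $\mu_\ell:=\frac1s\sum_{i\in T}|x_i^{(\ell)}/a|^\nu$ satisfies

$$\mu_\ell\le\Big(1-\frac\nu2\Big)^{\ell}\mu_0+\frac{(a/\varepsilon)^{2-\nu}}K+\frac2\nu\Big(\frac\varepsilon a\Big)^\nu,\tag{14}$$

and $\|x^{(\ell)}-x\|_2\ge(1-\mu_\ell)\|x\|_2$.

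*Proof:* For a uniformly random support and independent uniform signs, $\mathbb E\|P\sigma\|_2^2=(s/M)\operatorname{tr}P\le s/K$. Fix $\sigma$ with $\|P\sigma\|_2^2\le s/K$.

The point $Px$ is feasible, and the weights $w_i:=(1+|x_i^{(\ell)}|^2)^{\nu/2-1}$ are at most 1. By (3),

$$\frac1s\sum_{i\in T}w_i\,|x_i^{(\ell+1)}|^2\le\frac{\|Px\|_2^2}{s}\le\frac{a^2}K .$$

Also $w_i^{-\nu/(2-\nu)}\le1+|x_i^{(\ell)}|^\nu$. Hölder's inequality and the weighted arithmetic-geometric mean inequality give

$$a^\nu\mu_{\ell+1}\le\Big(\frac{a^2}K\Big)^{\nu/2}(1+a^\nu\mu_\ell)^{1-\nu/2}\le\frac\nu2\,\frac{a^2}K+\Big(1-\frac\nu2\Big)(1+a^\nu\mu_\ell).$$

Iterating this inequality proves (14). Finally, $|1-t|\ge1-t^\nu$ for $t\ge0$, so

$$\|x^{(\ell)}-x\|_2\ge\frac1{\sqrt s}\sum_{i\in T}|x_i^{(\ell)}-x_i|\ge a\sqrt s\,(1-\mu_\ell).\qquad∎$$

**Remark**—Take $a=\varepsilon(K/4)^{1/(2-\nu)}$. Once $K$ exceeds a constant depending only on $\nu$, every limit point of every run has error at least $\frac12\varepsilon\sqrt s\,(K/4)^{1/(2-\nu)}$. In the range $\varepsilon\ll a\ll\varepsilon K^{1/(2-\nu)}$, Eq. (14) shows that IRLS removes almost all of the signal at a geometric rate. This happens even without noise and with $x^{(0)}=x$.

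## VII. Discussion

A smooth penalty is nearly quadratic at the origin. It can therefore exchange part of a large coefficient for many small ones at little cost. For coordinate $i$, the leverage score $p_i$ limits this cost, and the worst-case effect is at least that of denoising at variance $\varepsilon^2(1/p_i-1)$. The leverage scores average at most $N/M$, so no design avoids the effect. Bounded penalties have the smallest order of error, $\varepsilon\sqrt{sM/N}$, which contains the factor familiar from noise folding [20].

The results also bear on the choice of $\varepsilon$. The experiments of [1] take $\varepsilon$ proportional to $\eta$. For the matrices of Theorem 7(iii), with $s\le cM$, the condition

$$\varepsilon=O\!\left(\frac{\eta}{\sqrt s\,\beta(M/N)}\right)$$

keeps the error at $O(\eta)$. Corollary 6 shows that this condition is necessary when $M/N$ is large.

Our bounds are for fixed $\varepsilon$, and they do not conflict with exact recovery by schemes in which $\varepsilon$ tends to zero [4], [5]. They are worst-case bounds, so particular signals may be recovered more accurately. For non-convex penalties, the upper bounds concern global minimizers, and we do not claim that IRLS finds them.

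## Appendix A. Existence of minimizers

Let $z\in\mathcal C$, and let $\mathcal O$ be a closed orthant containing $z$. The polyhedron $\{y\in\mathcal O:Ay=Az\}$ contains no line. Hence $z=z'+k$, where $z'$ is a convex combination of its vertices and $k\in\mathcal O\cap\ker A$. Then $z'\in\mathcal C$ and $|z_i'|\le|z_i|$ for all $i$, so $f(z')\le f(z)$.

Each vertex is supported on linearly independent columns of $A$. Therefore $\|z'\|_2\le c_A(\|b\|_2+\eta)$, with $c_A$ depending only on $A$. The minimization in (2) may thus be restricted to a non-empty compact set.

## Appendix B. Properties of the maximal shrinkage

Expanding the square shows that, for $z,u\ge0$, we have $u\in S_\lambda(z+u)$ if and only if

$$\rho(z+d)\ge\rho(z)+\frac u\lambda\,d-\frac{d^2}{2\lambda}\qquad\text{for all }d\in\mathbb R.\tag{15}$$

*Proof of Proposition 3:* (i) Let $\lambda<\lambda'$. If $(z,u,\lambda')$ satisfies (15), then so does $(z,\lambda u/\lambda',\lambda)$. This gives the upper bound on $\Delta(\lambda')$.

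For the lower bound, let $u\in S_\lambda(a)$, $c:=\sqrt{\lambda'/\lambda}$ and $a':=a-u+cu$. If $0\le u'<cu$, then $a'-u'>a-u'/c\ge0$. Hence

$$\psi_{\lambda',a'}(u')>\psi_{\lambda,a}(u'/c)\ge\psi_{\lambda,a}(u)=\psi_{\lambda',a'}(cu).$$

Every element of $S_{\lambda'}(a')$ is therefore at least $cu$. The assertions on $\beta$ follow from $\beta(K)^2=K\,\Delta(K-1)^2/(K-1)$.

(ii) Choose $u_0\in S_\lambda(a_0)$ with $u_0>t$, and put $a:=a_0-\gamma$ with $0<\gamma<u_0-t$. Let $u\in S_\lambda(a)$, $z:=a-u$ and $z_0:=a_0-u_0$. Compare $z$ with $z_0$ in each of the two scalar problems, and add the inequalities. This gives $(a_0-a)(z_0-z)\ge0$. Thus $z\le z_0$, and $u\ge u_0-\gamma>t$. ∎

*Proof of Proposition 4:* For convex $\rho$, (15) is equivalent to $u=\lambda\rho'(z)$. This proves the first assertion.

In general, (15) implies that for every $d>0$,

$$\Delta(\lambda)\le\frac d2+\frac{\lambda\,\omega(d)}d,\qquad\omega(d):=\sup_{z\ge0}\big(\rho(z+d)-\rho(z)\big).\tag{16}$$

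The following table gives a bound on $\omega$ in each case, and defines a scale $\Lambda$ and a function $\rho_*$.

| Case | Bound on $\omega(d)$ | $\Lambda$ | $\rho_*(\zeta)$ |
|---|---|---|---|
| (i) | $d^\nu/\nu$ | $\lambda^{1/(2-\nu)}$ | $\zeta^\nu/\nu$ |
| (ii) | $\ln(1+d)$ | $\sqrt{\lambda\ln\lambda}$ | $1/2$ |
| (iii) | $\rho(\infty)$ | $\sqrt{2\rho(\infty)\lambda}$ | $1/2$ |

The first two bounds follow from $\sqrt{1+(z+d)^2}\le\sqrt{1+z^2}+d$. Put

$$c_*:=\min_{\zeta>0}\big(\zeta/2+\rho_*(\zeta)/\zeta\big).$$

Differentiation gives $c_*=c_\nu$ in case (i), and $c_*=1$ otherwise. Taking $d=\Lambda\zeta$ in (16), with the minimizing $\zeta$, gives $\limsup\Delta(\lambda)/\Lambda\le c_*$.

For the converse, note that $(\lambda/\Lambda^2)\rho(\Lambda\zeta)\to\rho_*(\zeta)$ uniformly on compact subsets of $(0,\infty)$. Fix $0<\gamma<\alpha<c_*$ and let $a:=\alpha\Lambda$. Uniformly for $\zeta\in[\gamma,\alpha]$,

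$$\frac\lambda{\Lambda^2}\big(\psi_{\lambda,a}(a-\Lambda\zeta)-\psi_{\lambda,a}(a)\big)\ \longrightarrow\ \rho_*(\zeta)+\frac{\zeta^2}2-\alpha\zeta\ \ge\ (c_*-\alpha)\gamma>0 .$$

For large $\lambda$, every element of $S_\lambda(a)$ therefore exceeds $(\alpha-\gamma)\Lambda$. Letting $\gamma\downarrow0$ and $\alpha\uparrow c_*$ gives $\liminf\Delta(\lambda)/\Lambda\ge c_*$. ∎
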